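# When Is Partial Decode and Forward Optimal? Degradedness of the Decoded Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primitive relay channels with finite alphabets and conditionally independent outputs, whose two transition matrices are strictly positive and have linearly independent rows. No order between the receivers is assumed. We show that partial decode and forward (PDF) can achieve capacity below the cut-set bound only if the layer decoded by the relay is *strongly more capable*. Under a second-order regularity assumption, we then describe the capacity when the link rate exceeds, by a small amount Δ, the last rate at which PDF meets the cut-set bound. Suppose that the PDF rate is still increasing there. If the layer is strongly more capable, the capacity equals the PDF rate. Otherwise it exceeds that rate by Θ(Δ³). Both cases occur on open sets of channels. If the PDF rate has stopped increasing, the gap to the cut-set bound is Θ(Δ) in the first case and Θ(Δ^{3/2}) in the second.

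**Index Terms:** Conference links, cut-set bound, partial decode and forward, primitive relay channel, strongly more capable channels.

## I. Introduction

An order between two receivers need not survive a conference link between them. Steinberg [1] therefore introduced quantitative forms of the Körner–Marton orders [2], called *strongly less noisy* and *strongly more capable*. In the primitive relay channel (PRC), he showed that a strongly more capable relay achieves the cut-set bound by decode and forward (D&F), provided that the link rate is small enough. Related results for cooperative broadcast channels appear in [1], [3].

This leaves two questions. Does a margin of degradedness make decoding optimal when the cut-set bound is no longer achievable? And what takes the place of this condition when the receivers are not ordered, so that the relay should decode only part of the message?

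Let us recall what is known. PDF is due to Cover and El Gamal [4]; see [5] for the PRC. It is optimal for semideterministic relay channels [6] and for channels with orthogonal sender components [7], where it meets the cut-set bound. That bound is loose in general [8]–[10]. Capacities strictly below it are known for modulo-sum and state-dependent models [11], [12], whose converses rely on the special channel structure. The work closest to ours is the strengthened cut-set bound of El Gamal, Gohari and Nair [13], recently adapted to diamond channels [14]. For conditionally independent outputs, it shows that every conference bit adds a full bit of capacity only when PDF achieves this [13, Remark 10]. We study what happens after that range ends.

The answer is governed by Steinberg's condition, applied to the two channels seen by the *decoded layer*. For the positive, full-rank, conditionally independent channels specified in Section II, we prove the following.

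- PDF can be optimal below the cut-set bound only if its layer is strongly more capable.
- For regular channels whose PDF rate is still increasing, the condition is also sufficient on an interval of link rates. This gives the capacity, strictly below the cut-set bound, for an open set of channels. In some of them the relay is not more capable than the destination and the bound of [13] is loose.
- For regular channels that fail the condition, we find the exact order of the loss near the end of the cut-set range.

The converse compares the relay message with independent copies of itself along two paths of auxiliary channels. In the direct part, a thin portion of the layer is coded in short blocks, and the relay forwards those that it happens to decode.

Section II defines strong degradedness of a layer. Section III presents the capacity results, and Section IV the two estimates behind them. Proofs are in Section V, and the examples are derived in the Appendix.

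## II. Strong degradedness of a layer

The relay observes $Y_1$ and the destination observes $Y_2$. After $n$ channel uses, the relay sends a function of $Y_1^n$ over a link of rate $C_{12}$. The capacity is denoted by $\mathcal C_r(C_{12})$. It is nondecreasing, and concave by time sharing. Logarithms are natural.

**Standing assumptions.** The alphabets are finite, $|\mathcal X|\ge2$, and
$$P(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x).$$
Both matrices are strictly positive and have linearly independent rows.

Write $I_j(P)=I(X;Y_j)$ for $X\sim P$, and $C_j=\max_P I_j(P)$. Each $I_j$ is smooth and strongly concave on the closed simplex, and $D(\pi W_j\|\pi'W_j)\asymp|\pi-\pi'|^2$, where $|\cdot|$ is the Euclidean norm. Let $P^*$ be the unique maximizer of $I_2$.

The PDF rate [4], [5] is
$$R_p(C_{12})=\max_{P_{UX}}\min\{I(X;Y_2)+C_{12},\ I(U;Y_1)+I(X;Y_2|U)\}.\tag{1}$$
We take $U$ to have finitely many values, all of positive probability, and put $\pi_u=P_{X|U=u}$. Let $\phi=I_2-I_1$, and let $\hat\phi$ be its upper concave envelope (cf. [15]). The second term in (1) equals $I_1(P_X)+\mathbb E\phi(\pi_U)$. Thus, with $F=I_1+\hat\phi$,
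$$R_p(C_{12})=\max_P\min\{I_2(P)+C_{12},\ F(P)\}.\tag{2}$$
In particular, $R_p(C_{12})=C_2+C_{12}$ exactly when $C_{12}\le C^*$, where
$$C^*=F(P^*)-C_2 .$$
For $C_{12}>C^*$, the PDF rate is strictly below the cut-set bound (see Section V-E).

**Definition 1.** The *layer* of $U$ is the pair of channels $(P_{Y_1|U},P_{Y_2|U})$. As in [1], it is *strongly more capable* if there is $\eta<1$ such that $I(U;Y_2)\le\eta I(U;Y_1)$ for every distribution on the alphabet of $U$.

Call $U$ *efficient* if $\mathbb E\phi(\pi_U)=\hat\phi(P)$, where $P=P_X$. Delete any input letters that $P$ does not use. There is then a linear function $\ell_P\ge\phi$ with $\ell_P(P)=\hat\phi(P)$. Set
$$\sigma_P=\ell_P-\phi\ge0 .$$
The variable $U$ is efficient exactly when all the $\pi_u$ are zeros of $\sigma_P$. Define
$$\lambda_\pi(x)=\ell_P(x)+D(W_1(\cdot|x)\|\pi W_1)-D(W_2(\cdot|x)\|\pi W_2),$$
and extend it linearly to distributions. Then
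$$\sigma_P(\pi')=\lambda_\pi(\pi')-D(\pi'W_1\|\pi W_1)+D(\pi'W_2\|\pi W_2).\tag{3}$$
At a zero $\pi$, the number $\lambda_\pi(x)$ is the derivative of $\sigma_P$ towards the vertex $x$. It is therefore nonnegative, and it vanishes on the support of $\pi$. This determines $\ell_P$ uniquely, so $\hat\phi$ is differentiable in the interior of the simplex.

If $U$ is efficient, then under every distribution on its alphabet
$$I(U;Y_1)-I(U;Y_2)=\sigma_P(\mathbb E\pi_U)\ge0.\tag{4}$$
An efficient layer is thus always more capable, and only the margin is in question. We call an ordered pair $(\pi,\pi')$ of distinct zeros a *tie* if $\lambda_\pi(\pi')=0$.

**Lemma 1.** Let $U$ be efficient.

1. If $\pi_u\neq\pi_v$ and $\operatorname{supp}\pi_v\subseteq\operatorname{supp}\pi_u$, then $(\pi_u,\pi_v)$ is a tie, and the layer is not strongly more capable.
2. If the layer is not strongly more capable, then some efficient variable with the same input distribution has a tie among its conditionals.

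**Definition 2.** The channel is *regular* if $P^*$ has full support and the following hold.

1. The zeros $\pi_u$ of $\sigma_{P^*}$ are linearly independent, and $P^*$ is their convex combination with positive weights.
2. Each zero is a nondegenerate minimum. That is, with $\mathcal X_u=\operatorname{supp}\pi_u$, we have $\lambda_{\pi_u}(x)>0$ for $x\notin\mathcal X_u$, and the Hessian of $\sigma_{P^*}$ at $\pi_u$ is positive definite along the face spanned by $\mathcal X_u$.

The layer formed by these zeros is the *critical layer*.

We use regularity through the following property of a function $\sigma\ge0$. For all random distributions $\pi,\pi'$ with $\mathbb E[\pi'|\pi]=\pi$,
$$\mathbb E|\pi'-\pi|^2\le\alpha\,\big(\mathbb E\sigma(\pi)+\mathbb E\sigma(\pi')\big)^\beta.\tag{5}$$

**Lemma 2.** For a regular channel, the following hold for all $(P,W_1,W_2)$ near the given channel and $P^*$, with a common constant $\alpha$.

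1. The conditions of Definition 2 hold with $P$ in place of $P^*$. The zeros and their weights vary continuously, and the supports do not change.
2. The function $\sigma_P$ satisfies (5) with $\beta=1/2$.
3. If $\mathcal X_v\not\subseteq\mathcal X_u$ for all $u\ne v$, it satisfies (5) with $\beta=1$.

Moreover, the critical layer is strongly more capable if and only if $\mathcal X_v\not\subseteq\mathcal X_u$ for all $u\neq v$.

The lemmas are proved in Sections V-A and V-B.

## III. Primitive relay channels

The first result does not require regularity.

**Theorem 1.** Let $C_{12}>C^*$, and let $(U,X)$ attain (1). If the layer of $U$ is not strongly more capable, then $\mathcal C_r(C_{12})>R_p(C_{12})$.

Call the channel *saturated* if $P^*$ also maximizes $F$. Equivalently, $R_p$ is constant on $[C^*,\infty)$. Our main result is the following.

**Theorem 2.** Let the channel be regular, and put $C_{12}=C^*+\Delta$. For all sufficiently small $\Delta>0$, the cut-set bound equals $C_2+C_{12}$, and the following hold.

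1. If the channel is not saturated, then $R_p(C_{12})=C_2+C_{12}-\Theta(\Delta^2)$, and
$$\mathcal C_r(C_{12})=\begin{cases}R_p(C_{12})&\text{if the critical layer is strongly more capable,}\\ R_p(C_{12})+\Theta(\Delta^3)&\text{otherwise.}\end{cases}$$
2. If the channel is saturated, then
$$C_2+C_{12}-\mathcal C_r(C_{12})=\begin{cases}\Theta(\Delta)&\text{if the critical layer is strongly more capable,}\\ \Theta(\Delta^{3/2})&\text{otherwise.}\end{cases}$$

The implied constants are positive and depend only on the channel.

For binary inputs we obtain a characterization without regularity.

**Corollary 1.** Let $|\mathcal X|=2$. PDF achieves capacity at some $C_{12}>C^*$ if and only if $W_1$ is strongly more capable than $W_2$ and the two channels have different capacity-achieving inputs.

The proofs are in Sections V-E and V-F.

**Example 1 (Strongly more capable relay).** Let $W_1$ be strongly more capable than $W_2$, and suppose that $P^*$ has full support and does not achieve $C_1$. Then
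$$\mathcal C_r(C_{12})=\max_{P}\min\{I_1(P),\ I_2(P)+C_{12}\}$$
on an interval that extends strictly beyond $C^*=I_1(P^*)-C_2$. The range covered by [1, Theorem 2] lies within $[0,C^*]$.

**Example 2 (Skewed binary channels).** Let
$$W_1=\begin{pmatrix}0.9&0.1\\0.5&0.5\end{pmatrix},\qquad W_2=\begin{pmatrix}0.5&0.5\\0.1&0.9\end{pmatrix}.$$
For this pair and all nearby pairs, $\mathcal C_r-R_p=\Theta(\Delta^3)$.

**Example 3 (BSC and a noisy erasure channel).** Let $W_1$ be a BSC(1/4). Let $W_2$ be a BSC(0.01) followed by erasure with probability 3/4. The gap to the cut-set bound is $\Theta(\Delta^{3/2})$.

**Example 4 (Ternary channels).** For $0<r<1/2$, let
$$W_1(y|x)=\tfrac{1-r}3+r\mathbf 1\{y=x\},\qquad W_2(y|x)=\tfrac{1+r}3-r\mathbf 1\{y=x\}.$$
The relay is not more capable than the destination. The critical layer consists of the three uniform distributions on two letters, and it is strongly more capable. Every neighborhood of this pair contains a nonempty open set of channels for which $\mathcal C_r=R_p$ on an interval beyond $C^*$.

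**Remarks.**

1. The bound of [13, Proposition 1] is the maximum over $P_XP_{V|X,Y_1}$ of
$$\min\{I(X;Y_2)+C_{12}-I(V;Y_1|X),\ I(X;Y_1)+I(X;Y_2|V)-I(X;Y_1|V)\}.$$
Suppose that a letter $x$ lies in two supports $\mathcal X_u,\mathcal X_v$. Start from $V=U$, and shift $P_{Y_1|x,u}$ and $P_{Y_1|x,v}$ in opposite directions by order $\epsilon$, keeping $W_1$ fixed. Since $\log(\pi_uW_1/\pi_vW_1)$ is not constant, a suitable shift gains order $\epsilon$ in the second term and loses $O(\epsilon^2)$ in the first. That bound therefore exceeds $R_p$ for small $\Delta>0$, and is within $O(\Delta^2)$ of the cut-set bound. By Theorem 2, it is not tight in Examples 3 and 4.
2. Theorem 2 is local in the link rate. We do not compute the length of the interval, and the capacity at large link rates is not determined here.

## IV. Nearly deterministic relay messages

A relay that decodes sends a function of the codeword. Any other relay spends part of the link on noise, at a rate $c=H(Z|X^n)/n$, where $Z$ is its message. The next two results determine the order of what this expense can buy.

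**Theorem 3.** Let $\ell\ge\phi$ be linear, and suppose that $\sigma=\ell-\phi$ satisfies (5). There is $K=K(\alpha,W_1,W_2)$ with the following property. For every $n$, every input $X^n$ with average marginal $\bar P$, and every $Z=f(Y_1^n)$,
$$\frac1n\big[I(X^n;Y_2^n,Z)-I(X^n;Y_1^n)\big]\le\ell(\bar P)+\begin{cases}Kc,&\beta=1,\\ Kc^{2/3},&\beta=1/2.\end{cases}\tag{6}$$

**Theorem 4.** Let $U$ be efficient, with a tie $(\pi_0,\pi_1)$ among its conditionals. Put $R=F(P_X)$, and let $C_{12}>0$ satisfy $R\le I(X;Y_2)+C_{12}$. Then
$$\mathcal C_r(C_{12}+y)\ge R+y-Ky^{3/2},\qquad 0<y\le y_0.\tag{7}$$
The constants $K$ and $y_0>0$ depend only on the channel and on a positive lower bound for $|\pi_0-\pi_1|$, $P_U(0)$, $P_U(1)$ and $C_{12}$.

## V. Proofs

The letters $k$ and $K$ denote positive constants that may change from line to line. They never depend on the blocklength.

### A. Proof of Lemma 1

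Merge values of $U$ that have equal conditionals. If a distribution $p$ on the alphabet of $U$ has $p(u)=1-\theta$, then
$$I(U;Y_j)=\sum_{v\ne u}p(v)D(\pi_vW_j\|\pi_uW_j)+O(\theta^2).\tag{8}$$
By (3), the divergence for $j=1$ exceeds that for $j=2$ by $\lambda_{\pi_u}(\pi_v)$.

*Part 1.* The function $\lambda_{\pi_u}$ vanishes on the support of $\pi_u$, so the pair is a tie. Take $p(v)=\theta\to0$ in (8). The ratio $I(U;Y_2)/I(U;Y_1)$ tends to one.

*Part 2.* Suppose that $U$ itself has no tie. By (8), the ratio is bounded away from one near the vertices. Elsewhere it is continuous, and it is at most one by (4). Hence it equals one at some $p$ that is not a vertex. By (4), $\pi=\sum_vp(v)\pi_v$ is a zero.

Remove a small multiple of $p$ from the law of $U$, and assign that mass to a new value with conditional $\pi$. The resulting variable is efficient. Some $v$ with $p(v)>0$ has $\pi_v\ne\pi$, and $(\pi,\pi_v)$ is a tie by Part 1. ∎

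### B. Proof of Lemma 2

The supporting function $\ell_P$ is unique, so it depends continuously on $(P,W_1,W_2)$. The implicit function theorem continues each $\pi_u$ to a critical point of $\sigma_P$ on the same face, which we again call $\pi_u$. The Hessian along the face and the derivatives off the face remain positive.

Use Taylor's formula near these points, the inequality $\sigma_P(\pi_u)\ge0$, and compactness elsewhere. This gives, uniformly,
$$\sigma_P(\pi)\ge k\min_u\big\{|\pi-\pi_u|^2+\pi(\mathcal X_u^c)\big\}.\tag{9}$$
Thus every zero is one of the $\pi_u$. Since $P$ is a convex combination of zeros, linear independence forces its weights to be close to the original ones. They are positive, so every $\pi_u$ is a zero. This proves Part 1.

Let $\mathbb E[\pi'|\pi]=\pi$, and let $u,u'$ be the minimizing indices in (9) for $\pi,\pi'$. Put $S=\mathbb E\sigma_P(\pi)+\mathbb E\sigma_P(\pi')$. Then
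$$\mathbb E|\pi'-\pi|^2\le K\big(S+\mathbb P(u\ne u')\big).$$
Choose uniformly bounded linear functions $L_u$ with $L_u(\pi_v)=\mathbf 1\{u\ne v\}$. Since $u$ is a function of $\pi$,
$$\mathbb P(u\ne u')\le\mathbb EL_u(\pi')+K\sqrt S=\mathbb EL_u(\pi)+K\sqrt S\le K\sqrt S .$$
As $S$ is bounded, Part 2 follows.

In Part 3, $\pi_v(\mathcal X_u^c)$ is bounded away from zero for $v\ne u$. Hence
$$\mathbf 1\{u\ne u'\}\le K\big(\pi'(\mathcal X_u^c)+|\pi'-\pi_{u'}|^2\big).$$
Since $\mathbb E\pi'(\mathcal X_u^c)=\mathbb E\pi(\mathcal X_u^c)\le KS$, we obtain $\mathbb P(u\ne u')\le KS$.

Finally, apply Part 3 to $\pi'=\pi_U$ and $\pi=\mathbb E\pi_U$, with an arbitrary law for $U$. By (4),
$$I(U;Y_1)\le K\,\mathbb E|\pi_U-\pi|^2\le K\,[I(U;Y_1)-I(U;Y_2)],$$
so the layer is strongly more capable. The reverse implication is Lemma 1. ∎

### C. Proof of Theorem 3

Bold letters denote $n$-vectors, and $\Gamma$ denotes the left side of (6). Generate two copies $T,T'$ of $Z$ from $\mathbf X$, using independent uses of the relay channel. Put
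$$d=\tfrac1nI(\mathbf X;T|\mathbf Y_1).$$
The triples $(\mathbf X,\mathbf Y_2,T)$ and $(\mathbf X,\mathbf Y_2,Z)$ have the same law, and $I(\mathbf X;T,T'|\mathbf Y_1)\le2nd$. Therefore
$$\begin{aligned}I(\mathbf X;\mathbf Y_2|T)-I(\mathbf X;\mathbf Y_1|T)&=n(\Gamma-d),\\ I(\mathbf X;\mathbf Y_2|T,T')-I(\mathbf X;\mathbf Y_1|T,T')&\ge n(\Gamma-2d).\end{aligned}\tag{10}$$
We evaluate these differences along two paths of auxiliary receivers (cf. [16]). The paths are displaced in opposite directions, so that the first-order effects of the displacement cancel.

*1) Auxiliary channels.* Let $\nu$ be the uniform distribution on $\mathcal Y_1$. Define a channel $V_{s,t}$ whose output alphabet is the disjoint union of $\mathcal Y_1$ and $\mathcal Y_2$, by
$$V_{s,t}=(1-s+t)W_1-t\nu\ \text{ on }\mathcal Y_1,\qquad V_{s,t}=sW_2\ \text{ on }\mathcal Y_2.$$
We use it for $0\le s\le1/2$ and $|t|$ below a small constant, and also for $t=0$ and $0\le s\le1$. Let $\Psi(s,t;\pi)$ be its mutual information under the input $\pi$. With $r=1+t/(1-s)$ and $W^{(r)}=rW_1+(1-r)\nu$,
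$$\Psi(s,t;\pi)=sI_2(\pi)+(1-s)I(\pi,W^{(r)}).$$
This function is smooth, and $\partial_s\Psi(s,0;\cdot)=\phi$. We need three further properties.

(a) If $0\le s'-s\le t'-t$, then $V_{s,t}$ is degraded with respect to $V_{s',t'}$. To see this, keep an output in $\mathcal Y_2$ with probability $s/s'$, and an output in $\mathcal Y_1$ with probability $(1-s+t)/(1-s'+t')$. Otherwise output a sample from $\nu$.

(b) The function $\partial_t\Psi$ is uniformly strongly concave in $\pi$. Indeed, with $p=\pi W^{(r)}$, its second derivative in a tangent direction $v$ is
$$-\sum_y (vW_1)(y)^2\,\frac{r\,(p(y)+\nu(y))}{p(y)^2}\le-k|v|^2.$$

(c) There is $M\ge2$ such that, for small $s$, the outputs $O^\pm$ of $V_{s,\pm Ms}$ satisfy, for every $P_{UX}$,
$$I(U;O^-)\le(1-s)I(U;Y_1),\qquad I(U;O^+)\ge(1+s)I(U;Y_1).\tag{11}$$
These are strongly less noisy relations in the sense of [1]. To prove them, note that the information about $U$ carried by $W^{(r)}$ is convex in $r$ and vanishes at $r=0$. It is thus at most $rI(U;Y_1)$ for $r\le1$, and at least that for $r\ge1$. The standing assumptions give $I(U;Y_2)\le\Lambda I(U;Y_1)$ for a finite $\Lambda$. Take $M=\Lambda+2$.

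*2) Two paths.* Fix a small $h>0$. Let $\tau$ be piecewise linear, with $\tau(s)=Ms$ on $[0,h]$, decreasing linearly to zero on $[h,1/2]$, and equal to zero afterwards. We take $h$ small enough that $\tau'\ge-1/2$.

Let $\mathbf O_s^\pm$ be the output of $V_{s,\pm\tau(s)}$ with input $\mathbf X$, conditionally independent of $(\mathbf Y_1,T,T')$ given $\mathbf X$. For a uniformly chosen coordinate $i$, define two random distributions:

- $\pi_s^-$ is the posterior of $X_i$ given $T$ and all coordinates of $\mathbf O_s^-$ except the $i$th;
- $\pi_s^+$ is the posterior of $X_i$ given $(T,T')$ and all coordinates of $\mathbf O_s^+$ except the $i$th.

Both have mean $\bar P$. By (a), whenever $s\le s'\le s+\tau(s)$ they can be coupled so that $\mathbb E[\pi^+_{s'}|\pi^-_s]=\pi_s^-$. Write
$$\Omega(s,s')=\mathbb E|\pi_{s'}^+-\pi_s^-|^2,\qquad\Omega(s)=\Omega(s,s).$$
For a smooth function $f$, the linear term in Taylor's formula has mean zero. Hence
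$$|\mathbb Ef(\pi^+_{s'})-\mathbb Ef(\pi_s^-)|\le\tfrac12\|\nabla^2f\|_\infty\,\Omega(s,s').\tag{12}$$

We use the following differentiation rule, known from the generalized area theorem [17]. The derivative of $n^{-1}I(\mathbf X;\mathbf O|T)$ with respect to a channel parameter equals the expected derivative of $\Psi(\cdot\,;\pi)$, with the posterior $\pi$ held fixed. To verify it, give each coordinate its own parameter. In the decomposition
$$I(\mathbf X;\mathbf O|T)=I(\mathbf X;\mathbf O_{\setminus i}|T)+I(X_i;O_i|T,\mathbf O_{\setminus i}),$$
only the last term depends on the $i$th parameter. The same holds with $(T,T')$ in place of $T$.

Define the following functions of $\pi$:
$$\zeta_s=\frac{d}{ds}\Psi(s,\tau(s))-\phi,\qquad \xi_s=\Psi(s,\tau(s))+\Psi(s,-\tau(s))-2\Psi(s,0).$$
Then $\frac d{ds}\Psi(s,-\tau(s))=\phi-\zeta_s+\dot\xi_s$. Both paths run from $W_1$ to $W_2$. Integrating along them and adding the two lines of (10) gives
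$$2\Gamma-3d\le2\ell(\bar P)-S+\int_0^{1/2}\mathbb E[\zeta_s(\pi_s^+)-\zeta_s(\pi_s^-)]\,ds+\mathcal E,\tag{13}$$
where
$$S=\int_0^1\mathbb E[\sigma(\pi_s^+)+\sigma(\pi_s^-)]\,ds,\qquad \mathcal E=\int_0^{1/2}\mathbb E\dot\xi_s(\pi_s^-)\,ds.$$

On $(0,h)$, we have $\zeta_s=M\partial_t\Psi+O(h)$ in the $C^2$ norm, so $\zeta_s$ is strongly concave by (b). On $(h,1/2)$, its $C^2$ norm is $O(h)$. By (12), (5) and Jensen's inequality, the integral in (13) is at most
$$-k\int_0^h\Omega(s)\,ds+KhS^\beta.\tag{14}$$

Next we bound $\mathcal E$. In the $C^2$ norm, $\xi_s=O(\tau^2)$ and $\dot\xi_s=O(\tau^2+\tau|\tau'|)$. Thus $|\mathcal E|\le Kh^2$.

When $\beta=1$, we need a bound proportional to $S$. For $0<s<1/2$, put
$$g(s,s')=\mathbb E\xi_s(\pi_{s'}^+),\qquad G(s)=\frac1{\tau(s)}\int_s^{s+\tau(s)}g(s,s')\,ds'.$$
The function $G$ is piecewise continuously differentiable and tends to zero at both ends, so $\int_0^{1/2}G'=0$. Its derivative is
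$$G'(s)=\frac1\tau\int_s^{s+\tau}\mathbb E\dot\xi_s(\pi_{s'}^+)\,ds'+\frac{(1+\tau')g(s,s+\tau)-g(s,s)-\tau'G(s)}{\tau}.$$
The coefficients in the last numerator sum to zero. We may therefore subtract $\mathbb E\xi_s(\pi_s^-)$ from each of $g(s,s+\tau)$, $g(s,s)$ and $G(s)$. By (12),
$$|G'(s)-\mathbb E\dot\xi_s(\pi_s^-)|\le K\tau\Big[\Omega(s)+\Omega(s,s+\tau)+\int_0^1\Omega(s,s+u\tau)\,du\Big].$$
Now apply (5) and integrate. Each map $s\mapsto s+u\tau(s)$ has derivative at least $1/2$, and $\tau\le Mh$. It follows that $|\mathcal E|\le KhS$.

For $\beta=1$ and small $h$, the term $-S$ in (13) absorbs $KhS$. For $\beta=1/2$, we use $Kh\sqrt S-S\le K^2h^2/4$. Hence, for all $h$ up to a constant $h_0>0$,
$$2(\Gamma-\ell(\bar P))\le3d-k\int_0^h\Omega(s)\,ds+Kh^2\,\mathbf 1\{\beta=1/2\}.\tag{15}$$

*3) The information in an independent copy.* Fix $0<s\le h$, and write $\mathbf O^\pm=\mathbf O_s^\pm$. We claim that
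$$H(Z|\mathbf O^+)\le Knc/s,\tag{16}$$
$$I(T';\mathbf O^-|Z)\le I(T';\mathbf Y_1|Z)+Knc/s.\tag{17}$$
A Gaussian counterpart of (16) appears in [10]. We use the telescoping identification of [13].

Let $A_i$ consist of $Y_1^{i-1}$ and coordinates $i+1,\dots,n$ of the relevant vector $\mathbf O^\pm$. Let $\tilde Y_i$ be a fresh output of $W_1$ with input $X_i$. Define random distributions on $\mathcal Y_1$ as follows.

- For (16), $p_i$ and $p_i'$ are the laws of $\tilde Y_i$ and $Y_{1,i}$ given $(Z,A_i)$, and $q_i$ is the law of $\tilde Y_i$ given $A_i$.
- For (17), $p_i$ and $p_i'$ are their laws given $(T',Z,A_i)$, and $q_i$ is the law of $\tilde Y_i$ given $(Z,A_i)$.

Put $a_i=\mathbb ED(p_i\|q_i)$ and $b_i=\mathbb ED(p_i'\|p_i)$. Conditioning further on $\mathbf X$ and using convexity of the divergence,
$$\sum_ib_i\le\sum_iI(Y_{1,i};Z|\mathbf X,Y_1^{i-1})=nc.$$
The entries of $p_i$ and $q_i$ are bounded away from zero. Pinsker's inequality and the Cauchy–Schwarz inequality therefore show that $e_i=\mathbb E\sum_yp_i'(y)\log\frac{p_i(y)}{q_i(y)}$ satisfies
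$$|e_i-a_i|\le K\sqrt{a_ib_i}.$$

For (16), $q_i$ is also the law of $Y_{1,i}$ given $A_i$, so $I(Z;Y_{1,i}|A_i)=e_i+b_i$. By (11), $I(Z;O_i^+|A_i)\ge(1+s)a_i$. Telescoping gives
$$H(Z|\mathbf O^+)=I(Z;\mathbf Y_1)-I(Z;\mathbf O^+)\le\sum_i\big(b_i+K\sqrt{a_ib_i}-sa_i\big)\le Knc/s.$$

For (17), let $q_i'$ be the law of $Y_{1,i}$ given $(Z,A_i)$. By convexity,
$$I(T';Y_{1,i}|Z,A_i)=e_i+b_i-\mathbb ED(q_i'\|q_i)\ge e_i.$$
By (11), $I(T';O_i^-|Z,A_i)\le(1-s)a_i$. Telescoping bounds the difference of the two informations in (17) by $\sum_i(K\sqrt{a_ib_i}-sa_i)\le Knc/s$. This proves the claim.

Since $nd=I(\mathbf X;T'|Z)-I(T';\mathbf Y_1|Z)$, inequality (17) yields
$$nd\le I(\mathbf X;T'|Z,\mathbf O^-)+Knc/s=I(\mathbf X;T'|T,\mathbf O^-)+Knc/s.$$
By (16), $I(\mathbf X;T'|T,\mathbf O^+)\le Knc/s$. The difference $I(\mathbf X;T'|T,\mathbf O^-)-I(\mathbf X;T'|T,\mathbf O^+)$ equals
$$[I(\mathbf X;\mathbf O^+|T)-I(\mathbf X;\mathbf O^-|T)]-[I(\mathbf X;\mathbf O^+|T,T')-I(\mathbf X;\mathbf O^-|T,T')].$$
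Evaluate this by the differentiation rule, with $s$ fixed and $t$ running over $[-Ms,Ms]$. The integrand is $n$ times the difference of the means of $\partial_t\Psi$ at two posteriors, computed without and with $T'$. By (a), these posteriors are the middle terms of a four-term martingale from $\pi_s^-$ to $\pi_s^+$. Their mean square distance is thus at most $\Omega(s)$, and, as in (12), the integrand is at most $Kn\Omega(s)$. We conclude that
$$d\le Ks\,\Omega(s)+Kc/s,\qquad0<s\le h.\tag{18}$$

*4) Conclusion.* Divide (18) by $s$ and integrate over $[\epsilon h,h]$:
$$d\log\frac1\epsilon\le K\int_0^h\Omega(s)\,ds+\frac{Kc}{\epsilon h}.$$
Choose $\epsilon$ so that $3K/\log(1/\epsilon)$ is at most the constant $k$ in (15). This choice does not depend on $h$. Then
$$\Gamma-\ell(\bar P)\le Kc/h+Kh^2\,\mathbf 1\{\beta=1/2\}.$$
For $\beta=1$, take $h=h_0$. For $\beta=1/2$, take $h=\min\{h_0,c^{1/3}\}$ and use $c\le\log|\mathcal Y_1|$; if $c=0$, let $h\to0$. ∎

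### D. Proof of Theorem 4

We use the combined scheme of [4, Theorem 7] in the following form. Let $Q-X^N-(Y_1^N,Y_2^N)$ be a Markov chain, and let $Z$ be a function of $(Q,Y_1^N)$. Then the rate
$$R'=\tfrac1N\big[I(Q;Y_1^N)+I(X^N;Y_2^N,Z|Q)\big]\tag{19}$$
is achievable with the link rate
$$\tfrac1N\big([I(Q;Y_1^N)-I(Q;Y_2^N)]_++H(Z|Q,Y_2^N)\big).\tag{20}$$
In this scheme the relay decodes the cloud center, and sends a bin index for it and another for the sequence of $Z$'s. The destination recovers both, and then decodes the satellite.

Our choice of $Z$ resembles selection relaying over fading channels [18]. The fluctuations of the information density [19] take the place of the fading.

*1) Short code.* Let $\theta\to0$, and let $P_\theta$ give masses $1-\theta$ and $\theta$ to the values $0$ and $1$ of $U$. Let $\mathsf I_j$ be the value of $I(U;Y_j)$ under $P_\theta$. By (3), (4) and (8),
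$$\mathsf I_1\asymp\theta,\qquad0\le\mathsf I_1-\mathsf I_2\le K\theta^2.$$
For positive constants $b$ and $t$, chosen below, set
$$L=\lceil b^2\theta^{-3}\rceil,\qquad m=\log\big\lceil\exp(L\mathsf I_1-t\sqrt{L\theta})\big\rceil.$$
Draw a codebook $\mathcal B$ of $e^m$ words of length $L$, with independent $P_\theta$ entries. Choose a uniform index $J$, and generate $X^L$ from the $J$th word through $u\mapsto\pi_u$. Let $\imath_j$ be the information density between that word and $Y_j^L$.

The relay sets $Z=z$ if $z$ is the only index whose information density with $Y_1^L$ exceeds $m+\log m$. Otherwise it sets $Z=0$. By the union bound, the probability that some wrong index passes the test is at most $1/m$. Since $J-(\mathcal B,X^L)-Z$ is a Markov chain,
$$H(Z|\mathcal B,X^L)\le H(Z|\mathcal B,J)\le\log3+1.\tag{21}$$

*2) Equivocations.* Let $\varrho$ be the likelihood ratio of $P_{Y_1^L|\mathcal B}$ with respect to $P_{Y_1^L}$. We have $\log\varrho\ge\imath_1-m$, and the negative part of $\log\varrho$ has mean at most $1/e$. Hence $I(\mathcal B;Y_1^L)\ge\mathbb E(\imath_1-m)_+-1$, and
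$$H(J|\mathcal B,Y_1^L)=m-L\mathsf I_1+I(\mathcal B;Y_1^L)\ge\mathbb E(m-\imath_1)_+-1.\tag{22}$$

For the destination, reveal whether some wrong index passes the test. This costs at most $\log2$, and the event itself contributes at most one nat to the equivocation. Outside that event, $Z=J$ unless $\imath_1\le m+\log m$. In the remaining case, bound the entropy by the cross entropy with $P_{J|\mathcal B,Y_2^L}$. By Jensen's inequality, the average of $-\log P(J|\mathcal B,Y_2^L)$ over the other codewords is at most $\log(1+e^{m-\imath_2})$. Thus
$$H(J|\mathcal B,Y_2^L,Z)\le\mathbb E\big[(m-\imath_2)_+\mathbf 1\{\imath_1\le m+\log m\}\big]+3.\tag{23}$$

Let $\kappa_j=\log\frac{\pi_1W_j}{\pi_0W_j}(Y_j)$, with $X\sim\pi_1$. The single-letter information densities are bounded, and their covariance matrix is $\theta\Sigma+O(\theta^2)$, where $\Sigma_{ij}=\mathbb E\kappa_i\kappa_j$. On the support of $\pi_1$, the tie gives
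$$\mathbb E[\kappa_1-\kappa_2|X=x]=\lambda_{\pi_0}(x)-\lambda_{\pi_1}(x)=0.$$
By conditional independence, $\Sigma_{12}=\mathbb E\big[(\mathbb E[\kappa_1|X])^2\big]$. Since $\kappa_1$ is a nonconstant function of $Y_1$ and $W_1$ is positive, the ratio $\rho=\Sigma_{12}/\Sigma_{11}$ lies in $[0,1)$.

As $L\theta\to\infty$, the pair $(\imath_j-L\mathsf I_j)/\sqrt{L\theta}$, $j=1,2$, converges in law to $(G_1,G_2)\sim\mathcal N(0,\Sigma)$, with bounded second moments. Also $\log m=o(\sqrt{L\theta})$ and $L(\mathsf I_1-\mathsf I_2)\le Kb\sqrt{L\theta}$. By (22) and (23), the difference of the two equivocations, divided by $\sqrt{L\theta}$, has lower limit at least
$$\mathbb E(-t-G_1)_+-\mathbb E\big[(-t-G_2)_+\mathbf 1\{G_1\le-t\}\big]-Kb.\tag{24}$$

Write $G_2=\rho G_1+G'$, with $G'$ independent of $G_1$. The first two terms of (24) together are at least
$$(1-\rho)\,\mathbb E(-t-G_1)_+-\mathbb P(G_1\le-t)\,\mathbb E\big(G'-(1-\rho)t\big)_+.$$
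This is positive for large $t$, because $\mathbb E[-t-G_1|G_1\le-t]\sim\Sigma_{11}/t$, while the last expectation decays exponentially. Fix such a $t$, and then take $b$ small. For small $\theta$,
$$H(J|\mathcal B,Y_1^L)-H(J|\mathcal B,Y_2^L,Z)\ge k\sqrt{L\theta}.\tag{25}$$
If $|\pi_0-\pi_1|$ is bounded below, then so are $\Sigma_{11}$ and $1-\rho$. In that case $t$ and $b$ can be chosen uniformly. Applying the central limit theorem along convergent sequences of pairs $(\pi_0,\pi_1)$ shows that (25) is uniform as well.

*3) Embedding in the layer.* Let $\omega=\min\{P_U(0),P_U(1)\}$, and write $P_U=\omega P_\theta+(1-\omega)P'$. Take $N=\lceil2L/\omega\rceil$ positions, and mark each independently with probability $\omega$.

With probability at least $1/2$ there are at least $L$ marks. In that case use the short code on the first $L$ marked positions; otherwise set $Z=0$. At every other position, draw $U_i$ from $P_\theta$ if it is marked and from $P'$ if it is not, and draw $X_i\sim\pi_{U_i}$. Let $Q$ consist of the marks, the codebook, and these other symbols $U_i$.

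The pairs $(U_i,X_i)$ are independent with law $P_{UX}$. Consequently,
$$\begin{aligned}I(Q;Y_1^N)&=NI(U;Y_1)-I(J;Y_1^N|Q),\\ I(X^N;Y_2^N,Z|Q)&\ge NI(X;Y_2|U)+I(J;Y_2^N,Z|Q).\end{aligned}$$
By (19) and (25), the gain $g=R'-R$ is at least $k\theta^2$. By (21), $c'=H(Z|Q,X^N)/N$ is $O(\theta^3)$.

If the bracket in (20) is positive, the link rate equals $R'-I(X;Y_2)+c'$. Otherwise it is $O(m/N)=O(\theta)$. In both cases it is at most $C_{12}+g+c'$ for small $\theta$. Time sharing with PDF gives, for $y=k\theta^2\le g$,
$$\mathcal C_r(C_{12}+y)\ge R+\frac{yg}{g+c'}\ge R+y-c'.$$
This is (7). ∎

### E. Proofs of Theorem 1 and Corollary 1

Let $C_{12}>C^*$, let $(U,X)$ attain (1), and put $P=P_X$ and $R=R_p(C_{12})$. If $F(P)>R$, then moving $P$ slightly towards $P^*$ would increase the minimum in (2). Hence $F(P)=R$, and $U$ is efficient.

We note also that
$$I(X;Y_1,Y_2)-F(P)=I(U;Y_2|Y_1)+I(X;Y_1|U,Y_2)>0.\tag{26}$$
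Indeed, $X$ is not constant. The second term is positive unless $U$ determines $X$, and then the first is positive. The same move towards $P^*$ now shows that the cut-set bound $\max_P\min\{I_2(P)+C_{12},I(X;Y_1,Y_2)\}$ exceeds $R$.

Suppose that the layer is not strongly more capable, and that $\mathcal C_r(C_{12})=R$. By Lemma 1 and Theorem 4, the right derivative of $\mathcal C_r$ at $C_{12}$ is at least one. Concavity then gives $R\ge\mathcal C_r(0)+C_{12}=C_2+C_{12}$. This contradicts $C_{12}>C^*$, and proves Theorem 1.

For the corollary, observe that $\mathcal C_r(\infty)=\max_PI(X;Y_1,Y_2)>\max\{C_1,C_2\}$. By concavity, $\mathcal C_r$ cannot equal $C_1$ or $C_2$ on an interval of positive length.

Suppose that PDF is optimal at some $C_{12}>C^*$. By Theorem 1 and Lemma 1, no two distinct conditionals have nested supports. For binary inputs, either all the conditionals coincide, or they are the two vertices. The first case gives $\mathcal C_r(C_{12})=C_2$, which is impossible. In the second case the layer is $(W_1,W_2)$, so $W_1$ is strongly more capable. If $P^*$ also achieved $C_1$, then $\mathcal C_r$ would equal $C_1$ on $[C^*,C_{12}]$, which is again impossible. The reverse implication is Example 1. ∎

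### F. Proof of Theorem 2

Inequality (26) also holds at $P^*$. Thus the cut-set bound equals $C_2+C_{12}$ for small $\Delta$.

*1) The PDF rate.* Suppose that the channel is not saturated. By (2), the gap $\delta(\Delta)=C_2+C_{12}-R_p(C_{12})$ is
$$\delta(\Delta)=\min_P\max\{C_2-I_2(P),\ \Delta+F(P^*)-F(P)\}.$$
We have $C_2-I_2(P)\asymp|P-P^*|^2$. The function $F$ is Lipschitz near $P^*$, and it increases at a positive rate towards its maximizer. Hence $\delta(\Delta)=\Theta(\Delta^2)$, and the optimal $P$ tends to $P^*$ as $\Delta\to0$.

By the minimax theorem, there is $\mu\in[0,1]$ such that this $P$ maximizes $(1-\mu)(I_2+C_{12})+\mu F$, with value $R_p(C_{12})$. Since $\ell_P$ is the tangent to $\hat\phi$ at $P$, concavity gives, for every $\bar P$,
$$(1-\mu)(I_2(\bar P)+C_{12})+\mu(I_1(\bar P)+\ell_P(\bar P))\le R_p(C_{12}).\tag{27}$$
The number $\mu$ is a subgradient of the convex function $\delta$ at $\Delta$. Thus $\delta(\Delta)\le\mu\Delta\le\delta(2\Delta)$, and $\mu=\Theta(\Delta)$.

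*2) Converse part.* Put $\gamma=1$ if the critical layer is strongly more capable, and $\gamma=2/3$ otherwise. Consider a sequence of reliable codes of rate $R$. Fano's inequality, Lemma 2 and Theorem 3 give, up to terms that vanish with the blocklength,
$$R\le I_2(\bar P)+C_{12}-c,\qquad R\le I_1(\bar P)+\ell_P(\bar P)+Kc^\gamma.\tag{28}$$
The first bound uses $I(X^n;Z|Y_2^n)=H(Z|Y_2^n)-nc$. The second holds for every $P$ near $P^*$, with a common $K$.

If the channel is not saturated, then (27) and (28) give
$$\mathcal C_r(C_{12})\le R_p(C_{12})+\sup_{c\ge0}\{\mu Kc^\gamma-(1-\mu)c\}.$$
For $\gamma=1$ and small $\Delta$, the supremum is zero. For $\gamma=2/3$, it is $O(\mu^3)=O(\Delta^3)$.

If the channel is saturated, then $P^*$ maximizes $I_1+\ell_{P^*}$, with value $C_2+C^*$. By (28), the gap to the cut-set bound is at least
$$\inf_{c\ge0}\max\{c,\ \Delta-Kc^\gamma\}\ge k\Delta^{1/\gamma}.$$

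*3) Direct part.* If $\gamma=1$, PDF gives the required lower bounds.

Let $\gamma=2/3$. By Lemmas 1 and 2, the efficient layer at every $P$ near $P^*$ has a tie. Also $C^*=\sigma_{P^*}(P^*)>0$, because $P^*$ is not one of the linearly independent zeros. Thus Theorem 4 applies with uniform constants.

In the saturated case, apply it at $C^*$ with $y=\Delta$. In the other case, apply it at $C_{12}-y$ with $y=\epsilon\Delta^2$. The slope of $R_p$ on $[C_{12}-y,C_{12}]$ is at most $1-k\Delta$. Hence
$$\mathcal C_r(C_{12})-R_p(C_{12})\ge k\Delta y-Ky^{3/2}=(k\epsilon-K\epsilon^{3/2})\Delta^3.$$
A small fixed $\epsilon$ completes the proof. ∎

## Appendix: Derivation of Examples 1–4

When $P^*$ has full support, the channel is saturated exactly when $\sigma_{P^*}$ is stationary at $P^*$. By Lemma 2, regular unsaturated channels form an open set, on which the supports of the critical layer are locally constant.

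*Example 1.* Here $\ell_{P^*}=0$ and $\sigma_{P^*}=I_1-I_2\ge(1-\eta)I_1$. The zeros are the vertices, and the derivatives there are positive. The channel is therefore regular, its critical layer is $(W_1,W_2)$, and $F=I_1$. Theorem 2 applies.

*Example 2.* Put $p=P_X(1)$. The function $\phi$ vanishes at $0$, $1/2$ and $1$. Its second derivative is positive for $p<1/2$ and negative for $p>1/2$. Thus $\phi(p)-p\phi'(p)$ has a unique root $p_0$ in $(1/2,1)$, and $\hat\phi$ is linear on $[0,p_0]$. At $p=2/3$, this expression is approximately $0.167-0.186<0$, so $p_0>2/3$.

Since $I_2'(1/2)\approx0.029$ and $I_2'(2/3)\approx-0.108$, the optimal input $p^*$ lies in $(1/2,2/3)$. The zeros of $\sigma=\sigma_{P^*}$ are therefore $0$ and $p_0$. They have nested supports, with $\sigma'(0)>0$ and $\sigma''(p_0)>0$. Strict convexity of $\sigma$ on $[1/2,1]$ gives $\sigma'(p^*)<0$, so the channel is not saturated.

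*Example 3.* With $z=2p-1$,
$$\phi''(p)=\frac1{1-z^2/4}-\frac{0.98^2}{1-0.98^2z^2},\qquad\phi'(0)=0.245\log99-0.5\log3>0.$$
On $(0,1/2)$, the second derivative changes sign once, from negative to positive, and $\phi'(1/2)=0$. Hence $\phi$ has exactly two maximizers. They are interior, nondegenerate and symmetric about $p^*=1/2$. The channel is regular and saturated, and the two zeros have the same support.

*Example 4.* Put $z_x=\pi(x)-1/3$. Expanding $-q\log q$ about $q=1/3$ gives
$$\phi(\pi)=\text{const}-\sum_x\psi(z_x),$$
where $\psi$ is an odd power series with positive coefficients, starting with the cubic term.

If at most one $z_x$ is positive, the sum is nonnegative by superadditivity. If two are positive and the third equals $-a$, the sum is at least $2\psi(a/2)-\psi(a)$, which is negative and strictly decreasing in $a$. The maximizers of $\phi$ are therefore the three edge midpoints $\pi_1,\pi_2,\pi_3$. They are nondegenerate, since $\psi''(1/6)>0$ and $\psi'(1/3)>\psi'(1/6)$. Their average is the uniform distribution $P^*$, and no support contains another. Since $\phi$ vanishes at the vertices, it is positive at the midpoints, so the relay is not more capable.

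It remains to remove saturation. Perturb $W_1$ by order $\epsilon$, keeping $W_2$ fixed. Saturation means that $x\mapsto\ell_{P^*}(x)+D(W_1(\cdot|x)\|P^*W_1)$ is constant. The mean of this function under the midpoint $\pi_u$ is
$$\sigma_{P^*}(\pi_u)+I_2(\pi_u)+D(\pi_uW_1\|P^*W_1).$$
The first term is $O(\epsilon^2)$, because the zeros move by $O(\epsilon)$ along their edges. The second does not depend on $u$.

Since the midpoints form a basis, we can move $\pi_1W_1$ directly away from $P^*W_1$, move $\pi_2W_1$ by the opposite vector, and keep $\pi_3W_1$ fixed. The last term then increases at first order for $u=1$, and is unchanged for $u=3$. The perturbed channel is regular and not saturated, and the same holds in a neighborhood of it. ∎
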